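# Worst-case optimal error reduction in variable selection via overlapping subsamples

Claude

*Autonomous unpublished manuscript*

## Abstract

In genomic studies, a gene selection procedure is often rerun on subsamples, and each gene is judged by how often it is selected. We ask how far any use of subsamples can reduce both errors, namely selecting a null gene and missing an important one. The observations are assumed independent and identically distributed, and the procedure is arbitrary. Suppose that it errs with probability $\theta$ on $m$ observations and that $n$ observations are available. For small $\theta$, a majority vote over disjoint subsamples raises $\theta$ to a power of about $n/(2m)$. We show that no threshold on the selection frequency guarantees a power above $1+0.7n/m$ for both errors, or any reduction when $m\ge n/2$. We then propose an algorithm that cancels disagreeing votes on overlapping subsamples. With $n=k(m+1)-1$ observations and fewer than $2n$ runs per gene, it turns each error probability $\theta$ into at most $\binom n{k-1}\theta^k$. In the worst case over statistical problems, and as $\theta\to0$, the sample size, the power and the constant are all best possible. For large $m$ and small $\theta$, the power can be brought arbitrarily close to the upper limit $n/m$ for every $n\ge m$. Thus the sample cost of the classical median trick can asymptotically be halved. The algorithm extends to real-valued estimators, and it implies that the minimax error exponent of selection exists in every fixed model with independent and identically distributed data.

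**Keywords** Censored data; Error exponent; Median trick; Occurrence index; Stability selection; Subsampling

## 1 Introduction

Gene lists obtained from high dimensional survival data often fail to replicate, and independent data for checking them are rare. Huang and Ma (2010) selected genes in the accelerated failure time (AFT) model by bridge penalization and assessed the result by resampling. They refitted the model on random subsamples containing two thirds of the subjects. The proportion of fits that contain a gene is its *occurrence index*. They gave no error guarantee for this index. Their proposal raises a general question: given only the ability to rerun a procedure on subsamples, how reliable can the decision on each gene be made?

Several partial answers are known. Let $\theta$ be the error probability of one run. For half-samples, Meinshausen and Bühlmann (2010) and Shah and Samworth (2013) showed that a frequency threshold $\tau>1/2$ reduces the probability of false selection to at most $\theta^2/(2\tau-1)$. The corresponding bound for missed genes requires $\tau<1/2$. Beinrucker et al. (2016) considered $L$ disjoint subsamples. The powers of $\theta$ in their two error bounds add up to about $L$, so the best common power is about $L/2$.

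The same power arises in the median trick, which takes a majority or a median over disjoint blocks (Nemirovsky and Yudin 1983; Jerrum et al. 1986). It also arises in the testing argument of Le Cam (1973). Overlapping subsamples improve on disjoint ones in particular problems, such as mean estimation (Minsker 2023) and PAC learning (Hanneke 2016). Those analyses use the structure of the problem. We are not aware of an earlier method that reaches the full power $L$ for both errors of an arbitrary procedure.

In this article, we give such a method and show that it is optimal in the worst case. The only assumption on the data is that they are independent and identically distributed. The idea is as follows. When two disjoint blocks disagree, a majority vote spends $2m$ observations to locate one wrong vote. If one block is changed into the other an observation at a time, the vote flips at some step. The two subsamples at that step also contain a wrong vote, but they occupy only $m+1$ observations. The other observations can be used again.

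This exchange step is the classical proof of the two-color case of a theorem of Alon, Frankl and Lovász (1986). That case states that every two-coloring of the $m$-subsets of $k(m+1)-1$ points has $k$ disjoint sets of one color. Existence is not enough for our purpose, since the sets are found by looking at the data. The main step here is to organize the search so that only $\binom n{k-1}$ outcomes can lead to each answer, which is the smallest possible number. The circular arrangement we use is in the spirit of Katona (1972) and of the cycle lemma (Dvoretzky and Motzkin 1947). The cancellation resembles that of Boyer and Moore (1991).

Section 2 describes the setting and the limits of the occurrence index. The algorithm is given in Sect. 3, its error bounds in Sect. 4, and its optimality in Sect. 5. Section 6 contains discussions, and all proofs are in the Appendix.

## 2 Subsample selection in the AFT model

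In the AFT model, the log failure time is $T_i=\alpha+X_i'\beta+\varepsilon_i$ with $\beta\in\mathbb R^p$. With log censoring time $C_i$, the observation is $Z_i=(T_i\wedge C_i,1\{T_i\le C_i\},X_i)$. The goal is to find $\{j:\beta_j\ne0\}$. The procedure of Huang and Ma (2010) combines screening, the Kaplan–Meier weighted least squares loss (Stute 1993), the bridge penalty and cross validation. We treat such a *base procedure* as a black box and assume only the following.

**(A1)** $Z_1,\dots,Z_n$ are independent with a common distribution $P$ on an arbitrary measurable space.

**(A2)** The base procedure is a measurable, possibly randomized, function of $m$ observations. All its data dependent steps are carried out within the subsample. Different subsamples receive independent random seeds, and the result for each subsample is computed once and stored.

For $S\subseteq\{1,\dots,n\}$ with $|S|=m$, let $\hat A(S)$ be the set of genes selected from $(Z_i)_{i\in S}$, listed in order of index. Put $\pi_j=P(j\in\hat A(S))$. For a fixed gene $j$, call $\varphi(S)=1\{j\in\hat A(S)\}$ the *vote* of $S$, and write
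$$\theta_a=P(\varphi(S)=a),\qquad a=0,1 .$$
The error probability of one run is $\theta_1$ for a null gene and $\theta_0$ for an important gene. Any binary decision, such as a hypothesis test, can play the role of $\varphi$.

Apart from Monte Carlo error, the occurrence index is $o=\binom nm^{-1}\sum_S\varphi(S)$.

**Proposition 1** *Let $1\le m\le n$, and let $\kappa$ be the smallest positive integer with $(1-m/n)^\kappa\le1/2$. For every $\tau\in[0,1]$ and $\theta\in(0,1/2)$, there are a distribution $P$, a vote $\varphi$ and an answer $a$ such that $\theta_a=\theta$ and*
$$P\big(1\{o\ge\tau\}=a\big)\ge\theta^\kappa .$$
*Here $\kappa<1+(\log2)\,n/m$, and $\kappa=1$ if $m\ge n/2$.*

Thus, with $m=2n/3$ or $m=n/2$, no threshold improves the worst case of the two errors. With small subsamples, the guaranteed power is at most about $0.69\,n/m$.

## 3 Computation

### 3.1 Computational algorithm

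Choose integers $r,k\ge1$, and set
$$b=\lceil m/r\rceil,\qquad N=k(r+1)-1,\qquad B=\binom N{k-1}. \tag{1}$$
Assume that $n\ge bN$. Divide the first $bN$ observations into $N$ groups of size $b$. The vote of a set of $r$ groups is the vote of the first $m$ observations in their union. When groups are arranged on a circle, a *window* is a set of $r$ consecutive groups.

1. Place the $N$ groups on a circle.
2. Compute the votes of all windows. If they all equal $a$, stop and return $\tilde\varphi=a$.
3. Otherwise, some window voting 0 is followed, one step clockwise, by a window voting 1. Choose such a pair by a fixed rule. Delete the $r+1$ groups that it covers, and close the circle.
4. Return to Step 2.

After $k-1$ deletions only $r$ groups remain, so the algorithm stops. Each deletion creates at most $r-1$ new windows. Hence the base procedure is run at most $N+(k-1)(r-1)<2N$ times. For $r=1$, the algorithm is the majority vote over $2k-1$ disjoint blocks.

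Call a family of $k$ pairwise disjoint sets of $r$ groups a *packing*.

**Proposition 2** *There are collections $\mathcal C_0$ and $\mathcal C_1$ of packings, depending only on $(r,k)$ and each of size at most $B$, with the following property. Whenever the algorithm returns $a$, there is a packing in $\mathcal C_a$ whose $k$ sets were all evaluated and all voted $a$.*

For gene selection, run the algorithm for each gene, and let $\tilde A$ be the set of genes for which it returns 1. The first $N$ fits are shared. A gene selected in none of them is rejected at once. If each fit selects at most $s$ genes, then at most $N+Ns(k-1)(r-1)$ fits are needed in total, whatever the value of $p$.

### 3.2 Real-valued estimators

Let $\hat\xi(S)$ be a real-valued estimator satisfying (A2), such as one regression coefficient. For $t\in[-\infty,\infty]$, let $D(t)$ be the output of the algorithm with votes $1\{\hat\xi(S)>t\}$. The function $D$ need not be monotone, but a parametric search (Megiddo 1979) finds a suitable threshold.

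1. Set $l=-\infty$ and $u=\infty$, and start the algorithm of Sect. 3.1.
2. Whenever it asks for the vote of $S$, compute $v=\hat\xi(S)$. If $l<v<u$, compute $D(v)$, and replace $l$ by $v$ if $D(v)=1$, or $u$ by $v$ if $D(v)=0$. Then supply the vote 0 if $v\le l$ and the vote 1 if $v\ge u$.
3. When the algorithm stops, return $\tilde\xi=u$.

This takes fewer than $4N^2$ runs of the base procedure.

### 3.3 Tuning parameter selection

When $r$ divides $m$, the algorithm uses fewer than $km(1+1/r)$ observations. Also,
$$B=\frac1{r+1}\binom{k(r+1)}k\le\frac{\{e(r+1)\}^k}{r+1}. \tag{2}$$
A larger $r$ therefore saves observations and increases the constant. Given an upper bound $\theta$ on the base error, one can minimize the bound $B\theta^k$ of Theorem 1 below, subject to $bN\le n$.

For example, suppose that both errors are $10^{-3}$ and must be reduced to $10^{-9}$. Voting over disjoint blocks needs $7m$ observations. With $r=k=4$ we have $B=969$, so $4.75m$ observations suffice when 4 divides $m$.

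## 4 Error bounds

**Theorem 1** *Suppose that (A1) and (A2) hold and that $n\ge bN$, with $b,N,B$ as in (1).*

**i.** *For $a=0,1$, we have $P(\tilde\varphi=a)\le B\theta_a^k$. In particular, for every gene,*
$$P(j\in\tilde A)\le B\pi_j^k,\qquad P(j\notin\tilde A)\le B(1-\pi_j)^k .$$

**ii.** *For every fixed $A\subseteq\{1,\dots,p\}$,*
$$P(\tilde A\ne A)\le2B\,P(\hat A(S)\ne A)^k .$$

**iii.** *For every real $x$,*
$$P(\tilde\xi>x)\le B\,P(\hat\xi(S)>x)^k,\qquad P(\tilde\xi<x)\le B\,P(\hat\xi(S)<x)^k .$$

The algorithm does not need to know the error probabilities. Part (ii) involves no union bound over the genes. No condition is placed on censoring, on the design or on moments. In particular, the errors need not be independent of the Kaplan–Meier weights, as is assumed in the consistency theory of Huang and Ma (2010).

As an illustration of part (i), suppose that every null gene has $\pi_j\le s/p$, as under the conditions of Meinshausen and Bühlmann (2010). Then the expected number of false selections is at most $Bs^k/p^{k-1}$. For the same selected set, the expected number of missed genes is at most $B\sum_{j:\beta_j\neq0}(1-\pi_j)^k$.

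There is also a version that does not depend on the grouping. Let $M_a$ be the proportion of $k$-tuples of pairwise disjoint $m$-subsets of $\{1,\dots,n\}$ whose members all vote $a$. For $k=1$, $M_1$ is the occurrence index.

**Corollary 1** *Under the conditions of Theorem 1, every data set satisfies $M_0+M_1\ge1/B$. The rule that chooses the answer with the larger $M_a$ returns $a$ with probability at most $2B\theta_a^k$.*

For $r=m$ and $n=N$, the inequality $M_0+M_1\ge1/B$ is sharp. Indeed, let $S$ vote 1 exactly when it meets a fixed set of $k-1$ indices. Then $M_1=0$ and $M_0=1/B$.

## 5 Optimality

Taking $r=m$ in Theorem 1 gives the bound $\binom n{k-1}\theta^k$ with $n=k(m+1)-1$ observations. The next result shows that no method can guarantee more as $\theta\to0$. It covers all decision rules, including those that know the model and ignore the base procedure.

**Theorem 2** *Fix $m,k\ge1$, and let $n=k(m+1)-1$. For each $\theta\in(0,1/2)$, there are distributions $P_0,P_1$ and a vote $\varphi$ on $m$ observations with $P_a(\varphi\ne a)=\theta$ for $a=0,1$. They can be chosen so that the following hold as $\theta\to0$, uniformly over randomized decision rules $\psi$.*

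**i.** *If $\psi$ uses $n$ observations, then $\max_aP_a(\psi\ne a)\ge(1-o(1))\binom n{k-1}\theta^k$.*

**ii.** *If $\psi$ uses $n-1$ observations, then $\max_aP_a(\psi\ne a)\ge c\,\theta^{k-1/m}$, where $c=c(m,k)>0$.*

We next allow any ratio $n/m$, including ratios below 2.

**Theorem 3**

**i.** *For every $\eta\in(0,1)$, there are $m_\eta$ and $\theta_\eta>0$ with the following property. For all $n\ge m\ge m_\eta$, there is a rule $\psi$ for combining subsample votes, depending only on $(\eta,m,n)$, such that under (A1) and (A2),*
$$P(\psi=a)\le\theta_a^{(1-\eta)n/m}\qquad\text{whenever }\theta_a\le\theta_\eta .$$

**ii.** *For all $n\ge m$ and $\theta\in(0,1/2)$, there are two distributions and a vote on $m$ observations with both errors equal to $\theta$, for which every rule on $n$ observations has maximal error at least $\theta^{n/m}$.*

Thus, for large $m$ and small $\theta$, the optimal power is $n/m$ to first order. Reducing the error from $\theta$ to $\delta$ takes about $m\log(1/\delta)/\log(1/\theta)$ observations. When this is a large multiple of $m$, the median trick takes twice as many. For the subsample size $m=2n/3$ of Huang and Ma (2010), the attainable power approaches $3/2$, whereas a threshold on the occurrence index guarantees only 1.

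Finally, let $\mathcal P$ be any fixed family of distributions, with a target $A(P)\subseteq\{1,\dots,p\}$ for each $P\in\mathcal P$. Define the minimax error
$$R_n=\inf_{\hat A}\sup_{P\in\mathcal P}P^n\{\hat A\ne A(P)\},$$
where the infimum is over randomized procedures based on $n$ independent observations. The case $p=1$ is the problem of testing two arbitrary composite hypotheses.

**Corollary 2** *The limit $\lim_{n\to\infty}-n^{-1}\log R_n$ exists in $[0,\infty]$. The same is true for the minimax probability of missing a real parameter $\xi(P)$ by more than a fixed tolerance.*

No convexity, compactness or domination of $\mathcal P$ is required. The majority vote gives only that the lower limit is at least half the upper limit.

## 6 Discussions

The occurrence index records how many subsamples select a gene. The optimal rule also uses how those subsamples overlap. A single influential subject can move the index by $m/n$, but it can affect only one member of a packing. For the same reason, if an adversary alters $h<k$ observations, at least $k-h$ members of each packing keep their votes. Theorem 1(i) then holds with the bound $B\binom kh\theta_a^{k-h}$.

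The results have three limitations. First, they reduce a given error probability and do not show that a particular base procedure, such as the bridge estimator, has a small one. Second, the lower bounds are worst cases over all problems, and better rules may exist within the AFT model. Third, the saving approaches a factor of two only as $\theta\to0$. Theorem 1 has explicit constants, but the value of $\theta_\eta$ in our proof of Theorem 3 is too small for practical use. The best bound for moderate $\theta$ remains open.

## Appendix: Proofs

**Proof of Proposition 1** The bound on $\kappa$ follows from $1-x\le e^{-x}$. Put $L=\lfloor n/m\rfloor$. Since $m/n>1/(L+1)$,
$$(1-m/n)^L\le\{L/(L+1)\}^L\le1/2,$$
so $\kappa\le L$.

Let the $Z_i$ be Bernoulli variables with $P(\max_{i\le m}Z_i=1)=\theta$. With probability $\theta^\kappa$, each of $\kappa$ fixed disjoint blocks of size $m$ contains a one. On this event, the proportion of $m$-subsets containing no one is at most
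$$\prod_{i=0}^{\kappa-1}\frac{(n-m-i)_+}{n-i}\le(1-m/n)^\kappa\le\frac12 .$$
If $\tau\le1/2$, take $\varphi(S)=\max_{i\in S}Z_i$ and $a=1$. Then $o\ge1/2\ge\tau$ on this event. If $\tau>1/2$, take $\varphi(S)=1-\max_{i\in S}Z_i$ and $a=0$. Then $o\le1/2<\tau$ on this event. ∎

The next lemma is the counting step. Let $J$ be a set of $k-1$ of the $N$ groups on the circle, called *markers*. A *clockwise parsing* with marker set $J$ is a sequence of $k-1$ deletions. Each removes an arc of $r+1$ consecutive groups from the current circle, of which the first in clockwise order is a marker and the other $r$ are not. A parsing yields a packing, consisting of the $r$ nonmarkers of each deleted arc and the $r$ groups left at the end.

**Lemma 1** *All clockwise parsings with the same marker set yield the same packing.*

**Proof of Lemma 1** We use induction on $k$. The case $k=1$ is trivial. For $k\ge2$, take two parsings with marker set $J$. Let the first parsing begin by deleting the arc $I=(g,v_1,\dots,v_r)$, where $g\in J$.

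Consider a deletion of the second parsing that precedes the deletion of $g$, and suppose that $I$ is intact at that time. The deleted arc begins at a marker other than $g$, and hence outside $I$. To reach any $v_i$ it would have to pass through $g$. This is impossible, since the arc contains only one marker.

Therefore $I$ stays intact until the second parsing deletes $g$, and that deletion removes exactly $I$. We may move it to the beginning of the second parsing. The arcs that preceded it are disjoint from $I$ and remain consecutive when $I$ is absent, so the result is a parsing with the same packing. Both parsings now begin with $I$. The induction hypothesis applies to the remaining circle of $(k-1)(r+1)-1$ groups. ∎

**Proof of Proposition 2** Let $\mathcal C_1$ consist of the packings yielded by clockwise parsings. Define $\mathcal C_0$ in the same way with the orientation reversed. By Lemma 1, each collection has at most $\binom N{k-1}=B$ members.

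Suppose that the algorithm returns 1 after $k-\ell$ deletions. In each deleted arc, mark the first group in clockwise order. The other $r$ groups of the arc form a window that voted 1.

The final circle has $\ell(r+1)-1$ groups, and all its windows voted 1. Cut it into $\ell-1$ arcs of length $r+1$ and one arc of length $r$. Mark the first group of each longer arc, and delete these arcs in turn. Together with the deletions made by the algorithm, this is a clockwise parsing. All $k$ sets of its packing were evaluated and voted 1.

If the algorithm returns 0, mark instead the last group, in clockwise order, of each arc of length $r+1$. In each arc deleted by the algorithm, the other $r$ groups form a window that voted 0. The same construction gives a counterclockwise parsing whose $k$ sets all voted 0. ∎

**Proof of Theorem 1, part (i)** The sets in a fixed packing use disjoint observations and independent seeds. Hence they all vote $a$ with probability $\theta_a^k$. Apply Proposition 2 and a union bound over $\mathcal C_a$. ∎

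**Proof of Theorem 1, part (ii)** If $\tilde A\neq A$, the algorithm returns the wrong answer for some gene. By Proposition 2, some packing in $\mathcal C_0\cup\mathcal C_1$ has all $k$ of its sets voting wrongly on that gene. In particular, $\hat A(S)\ne A$ for all $k$ corresponding subsamples. The collections do not depend on the gene, so a union bound over at most $2B$ packings gives the result. ∎

**Proof of Theorem 1, part (iii)** We have $D(-\infty)=1$ and $D(\infty)=0$. Throughout the search, $l<u$, $D(l)=1$ and $D(u)=0$. Moreover, $l$ never decreases and $u$ never increases.

Let $l,u$ now denote the final values. Every set given the vote 0 has $\hat\xi(S)\le l$, and every set given the vote 1 has $\hat\xi(S)\ge u>l$. The run therefore coincides with the run that defines $D(l)$, and it returns 1. By Proposition 2, some packing in $\mathcal C_1$ has $\hat\xi(S)\ge u$ on all its sets. In particular, $u$ is finite. Since $D(u)=0$, some packing in $\mathcal C_0$ has $\hat\xi(S)\le u$ on all its sets.

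Thus $\tilde\xi>x$ implies that $\hat\xi(S)>x$ throughout a packing in $\mathcal C_1$. Likewise, $\tilde\xi<x$ implies that $\hat\xi(S)<x$ throughout a packing in $\mathcal C_0$. Union bounds complete the proof. ∎

**Proof of Corollary 1** Fix the votes of all $m$-subsets. Form the groups, and the order within their unions, from a uniformly random permutation of $\{1,\dots,n\}$. Each fixed packing then corresponds to a uniformly distributed $k$-tuple of disjoint $m$-subsets. These all vote $a$ with probability $M_a$. Proposition 2 holds for every permutation, so $1\le BM_0+BM_1$.

If the rule returns $a$, then $M_a\ge1/(2B)$. Since $\mathrm EM_a=\theta_a^k$, Markov's inequality gives the second claim. ∎

**Proof of Theorem 2** Let $P_0$ be Bernoulli$(\rho)$ and $P_1$ be Bernoulli$(1-\sigma)$, where $1-(1-\rho)^m=\theta$ and $\sigma^m=\theta$. The vote $\varphi(S)=\max_{i\in S}Z_i$ has both errors equal to $\theta$.

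Suppose that $\psi$ uses $n'\in\{n-1,n\}$ observations. Let $E$ be the event that exactly $k-1$ of them equal one. Since $\rho\sim\theta/m$,
$$P_0(E)\sim\binom{n'}{k-1}(\theta/m)^{k-1},\qquad P_1(E)\sim\binom{n'}{k-1}\theta^{(n'-k+1)/m}.$$
Given $E$, the data are uniform on $E$ under both distributions. So $\psi$ has the same conditional probability $\gamma$ of returning 1 under both, and
$$\max_aP_a(\psi\ne a)\ge\max\{\gamma P_0(E),(1-\gamma)P_1(E)\}\ge\frac{P_0(E)P_1(E)}{P_0(E)+P_1(E)} .$$
If $n'=n$, then $P_1(E)\sim\binom n{k-1}\theta^k=o(P_0(E))$, which proves (i). If $n'=n-1$, then $P_1(E)$ has order $\theta^{k-1/m}=O(P_0(E))$, which proves (ii). ∎

For bounded ratios $n/m$, we replace packings by fractional packings. We use the following inequality of Finner (1992). Let $V_i$ be finitely many independent variables, and let $h_W\ge0$ depend only on $(V_i)_{i\in W}$. If $w_W\ge0$ and $\sum_{W\ni i}w_W\le1$ for all $i$, then
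$$\mathrm E\prod_Wh_W^{w_W}\le\prod_W(\mathrm Eh_W)^{w_W}. \tag{3}$$

**Lemma 2** *Suppose that (A1) and (A2) hold and that there are $K\ge r+1$ disjoint groups of size $\lceil m/r\rceil$. Then there is a rule $\psi$, based on the votes of the sets of $r$ groups, such that $P(\psi=a)\le2^{K^2}\theta_a^{K/(r+1)}$ for $a=0,1$.*

**Proof of Lemma 2** For a family $\mathcal H$ of $r$-subsets of $\{1,\dots,K\}$, let $\nu(\mathcal H)$ be the maximum of $\sum_{W\in\mathcal H}w_W$ over $w\ge0$ with $\sum_{W\ni i}w_W\le1$ for all $i$. Let $\mathcal H_a$ be the family of sets voting $a$. The rule returns the answer with the larger $\nu(\mathcal H_a)$. Put $\lambda=K/(r+1)\ge1$.

We first show that $\max_a\nu(\mathcal H_a)\ge\lambda$. Suppose not. By linear programming duality, there are $x^0,x^1\in[0,\infty)^K$ with
$$\sum_ix^a_i<\lambda,\qquad\sum_{i\in W}x^a_i\ge1\quad\text{for all }W\in\mathcal H_a .$$
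Maximize $\sum_iz_i$ over $z\in[0,1]^K$, subject to the two constraints $\sum_ix_i^az_i\le\lambda^{-1}\sum_ix_i^a$, $a=0,1$. The point $z\equiv1/\lambda$ is feasible, so the maximum is at least $r+1$.

An optimal vertex has at most two coordinates strictly between 0 and 1. It therefore has more than $r-1$ coordinates equal to 1. Any $r$ of these form a set $W$ with $\sum_{i\in W}x_i^a<1$ for both values of $a$. Such a set belongs to neither $\mathcal H_0$ nor $\mathcal H_1$, a contradiction.

Hence $\psi=a$ implies $\nu(\mathcal H_a)\ge\lambda$. The program defining $\nu$ has $K$ constraints, so it has an optimal solution supported on at most $K$ sets. Thus $\mathcal H_a$ contains a family $\mathcal H$ of at most $K$ sets with $\nu(\mathcal H)\ge\lambda$. There are at most $2^{K^2}$ such families.

Fix one of them, with optimal weights $w$. Each group and each random seed enters votes of total weight at most one. By (3), applied to the indicators of voting $a$, all sets of $\mathcal H$ vote $a$ with probability at most $\theta_a^{\nu(\mathcal H)}\le\theta_a^\lambda$. A union bound finishes the proof. ∎

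**Proof of Theorem 3, part (i)** Choose $r$ such that $\epsilon=1/(r+1)\le\eta/5$. Set $m_\eta=r^2$ and $\theta_\eta=2^{-(r+1)^5}$. For $\theta_a\le\theta_\eta$,
$$\theta_a^{-\epsilon}\ge2^{(r+1)^4}\ge e(r+1). \tag{4}$$
Let $L=n/m\ge1$, $b=\lceil m/r\rceil$, $K=\lfloor n/b\rfloor$ and $\lambda=K/(r+1)$. Since $m\ge r^2$, we have $b(r+1)\le m/(1-\epsilon)^2$. Therefore
$$\lambda\ge L(1-\epsilon)^2-\epsilon\ge L(1-3\epsilon).$$

If $L\ge r+1$, use the algorithm of Sect. 3.1 with $k=\lfloor\lambda\rfloor$. Then $k\ge L(1-4\epsilon)\ge1$ and $N\le K$. By Theorem 1, (2) and (4),
$$P(\psi=a)\le\theta_a^{(1-\epsilon)k}\le\theta_a^{(1-5\epsilon)L}.$$

If $L<r+1$ and $\lambda\le1$, use a single run. It returns $a$ with probability $\theta_a\le\theta_a^\lambda$.

If $L<r+1$ and $\lambda>1$, use Lemma 2. Here $K\le Lr<(r+1)^2$, so (4) gives
$$P(\psi=a)\le\theta_a^{\lambda-\epsilon}\le\theta_a^{(1-4\epsilon)L}.$$

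In each case the power is at least $(1-\eta)L$. ∎

**Proof of Theorem 3, part (ii)** Let $P_a$ put mass $\sigma=(2\theta)^{1/m}$ on a point $*$ and the remaining mass on the point $a$. The vote reports $a$ if that point is seen, and tosses a fair coin otherwise. Both its errors equal $\sigma^m/2=\theta$. Under either distribution, all $n$ observations equal $*$ with probability $\sigma^n$. So every rule has maximal error at least $\sigma^n/2=(2\theta)^{n/m}/2\ge\theta^{n/m}$. ∎

**Proof of Corollary 2** If some $R_m$ is zero, the limit is infinite. Otherwise, fix $m$ and $r$, and put $b=\lceil m/r\rceil$ and $k=\lfloor n/\{b(r+1)\}\rfloor$ for large $n$. Apply Theorem 1(ii) and (2) to base procedures whose maximal errors approach $R_m$. This gives $R_n\le\{e(r+1)R_m\}^k$, and hence
$$\liminf_{n\to\infty}\frac{-\log R_n}n\ge\frac{-\log R_m-1-\log(r+1)}{(r+1)\lceil m/r\rceil}.$$
Let $m\to\infty$ along a sequence on which $-m^{-1}\log R_m$ tends to its upper limit. The lower limit is then at least $r/(r+1)$ times the upper limit. Now let $r\to\infty$.

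For a real parameter and a tolerance $d$, Theorem 1(iii) gives
$$P(|\tilde\xi-\xi(P)|>d)\le B\,P(|\hat\xi(S)-\xi(P)|>d)^k,$$
and the same argument applies. ∎
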